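\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Exact Cost of Truthful Subsidized Exchange in Network Utility Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resource is fully allocated among $N$ users so as to maximize the sum of their private valuations. A network center with its own valuation $\nu$ subsidizes exchanges that move the users toward an allocation it prefers. Gao, Zhao, and Shen proposed a multiuser mechanism for this task and stated that it is ex post incentive compatible when its subsidies are nonincreasing. We refute that statement with three users and replace it by an exact characterization. Every continuous $\nu$ that can be improved by an exchange has an explicit index $\kappa(\nu)\in[2,N]$. Suppose that the center wants as much value as it would obtain by maximizing $\alpha\nu$ plus the users' valuations, and that it will pay out at most a share $\beta$ of the value obtained. A truthful and individually rational mechanism can guarantee this if and only if $\alpha\kappa(\nu)\le\beta$. A deterministic, prior-free, dominant-strategy mechanism attains the bound, while the converse holds even for randomized, multi-round Bayesian mechanisms. When exchanges are limited only by per-user bounds, the index equals $2$ under diminishing returns. It is then also at most $\max\{2,M/\mu\}$ for a concave $\nu$ with curvature between $\mu$ and $M$, and no smaller bound holds for all $N$. For concave valuations and a convex set of exchanges, we further allow an arbitrary starting allocation, at a cost of at most its duality gap.
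\end{abstract}

\section{Introduction}

\subsection{Motivation}

The solution of a network utility maximization problem serves the users, but it may be a poor operating point for the network. A base station, for instance, may want transmit power moved away from the links that interfere with it most. Users who already hold the resource must be paid for such a change, and only they know what it costs them.

Gao, Zhao, and Shen \cite{GZS} formulated this as the \emph{network-centric problem} (NCP). In their subsidized exchange mechanism (SEM), two users trade whenever a fraction $\alpha\le1/2$ of the center's benefit covers their joint loss. Their extended mechanism (ESEM) handles $N$ users through a random sequence of such trades. Theorem~2 of \cite{GZS} states that ESEM is ex post incentive compatible and individually rational, provided that successive subsidies do not increase.

That theorem does not say how far the allocation moves, or whether another mechanism could do more with the same money. Moreover, its incentive claim turns out to be incorrect. This paper determines which subsidy rates can be sustained truthfully, for any number of users and any continuous valuation of the center.

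\subsection{Related Works}

Our allocation rule belongs to a classical family. It is an affine maximizer \cite{Roberts} with Vickrey--Clarke--Groves (VCG) transfers \cite{Vickrey,Clarke,Groves}, so its truthfulness is standard. The difficulty is the budget, since efficient trade usually runs a deficit \cite{MS,LM}. The link between this deficit and the traders' marginal contributions, and the use of the status quo in the pivot term, go back to \cite{MO,MM,KP}.

Recent work quantifies the outside money that trade requires. Le \emph{et al.} \cite{Le} minimize the worst deficit of efficient trade under interim participation. Bei \emph{et al.} \cite{Bei} study the gains from trade that a given subsidy secures in Bayesian matching markets. Closest to us, Yenmez \cite{Yenmez} finds the least budget for efficient dominant-strategy trade on a network where each trader trades at most once. He locates the worst profiles and obtains a factor of two by telescoping over substitutable trades. Our proof of Theorem~3(a) has the same form.

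In procurement, Deng \emph{et al.} \cite{Deng} show that VCG leaves a submodular buyer a nonnegative surplus, and they use the kind of bi-criteria guarantee that appears in Corollary~1(b). Bergemann \emph{et al.} \cite{BHM} show that a buyer with power utility does best, in the worst case, by paying a single seller a constant share of that utility. Their worst-case priors are power laws, and the prior in our converse is a discrete relative of these. Finally, our index adapts to exchanges the self-bounding condition from the theory of concentration inequalities \cite{BLM}.

These results either fix the efficient allocation rule or study markets without a center that values the reallocation among users. We know of no earlier necessary and sufficient condition for the NCP.

\subsection{Our Contributions}

First, we show that ESEM can be manipulated under all the assumptions of \cite[Theorem~2]{GZS} (Lemma~2).

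Second, we find the exact trade-off between the subsidy rate and the center's spending when the starting allocation is efficient and uses the whole resource (Theorems~1 and~2). Compared with the statement in \cite{GZS}, truthfulness holds in dominant strategies, the condition on the subsidies disappears, and the outcome is a global optimum of the objective that ESEM climbs locally. The converse matches this for \emph{each} valuation of the center. It allows any allocation rule, a known prior, and constraints that hold only on average.

Third, we evaluate the trade-off when exchanges are limited only by per-user bounds (Theorem~3). The two-user rate $1/2$ is attainable and optimal for every $N$ under diminishing returns. For concave $\nu$ with curvature between $\mu$ and $M$, the best rate valid for all $N$ is exactly $\min\{1/2,\mu/M\}$.

Fourth, for concave valuations and a convex set of exchanges, we remove the assumption that the starting allocation is efficient (Theorem~4). Truthfulness and the center's budget remain exact, and the objective falls short by at most a duality gap.

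\section{System Model}

\subsection{Users, Exchanges, and the Center}

User $i\in\{1,\dots,N\}$ has a private continuous valuation $v_i$ on $[0,x^{\max}]$. The users start from a fixed, publicly known benchmark $\x^\star$. In \cite{GZS} it normally solves the \emph{user-centric problem} (UCP)
\begin{equation}\label{e:ucp}
\max\ \sum_i v_i(x_i)\quad\text{s.t.}\quad \sum_i x_i\le X^{\max},\quad 0\le x_i\le x^{\max},
\end{equation}
where $X^{\max}>0$.

An \emph{exchange} is a vector $\y$ with $\sum_i y_i=0$ and $\x^\star+\y\in[0,x^{\max}]^N$. User $i$ is a \emph{seller} if $y_i<0$ and a \emph{buyer} if $y_i>0$. The center chooses from a compact set $\Y$ of exchanges with $\zero\in\Y$. We call $\Y$ a \emph{box} if it consists of all exchanges whose coordinates lie in given closed intervals containing $0$. We call it a \emph{grid} if it is the intersection of a box with $\delta\mathbb{Z}^N$. If the center's favorite allocation is $\x^\dagger$ and $\dd=\x^\dagger-\x^\star$, then SEM uses $\Y=\{\zero,\dd\}$, and ESEM with step $\delta$ moves on the grid between $\zero$ and $\dd$.

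The center's benefit from $\y$, relative to $\x^\star$, is $\nu(\y)$. Throughout, $\nu$ is known to the center, continuous, and positive somewhere on $\Y$, with $\nu(\zero)=0$. The loss of user $i$ and the total loss are
\begin{equation}
\ell_i(y_i)=v_i(x_i^\star)-v_i(x_i^\star+y_i),\qquad L(\y)=\sum_i\ell_i(y_i).
\end{equation}

\subsection{Admissible Profiles}

A profile of valuations is \emph{admissible} if there is a price $\lambda$ such that every net cost
\begin{equation}\label{e:c}
c_i(z)=\ell_i(z)+\lambda z
\end{equation}
is nonincreasing for $z\le0$ and nondecreasing for $z\ge0$. In that case $L(\y)=\sum_ic_i(y_i)\ge0$ for every exchange. The center need not know $\lambda$. The next lemma covers the concave and the unimodal valuations of \cite{GZS}.

\medskip\noindent\textbf{Lemma 1}: Let $m_i$ be the largest maximizer of $v_i$, and suppose that $v_i$ is concave on $[0,m_i]$ and nonincreasing on $[m_i,x^{\max}]$. If $\x^\star$ solves \eqref{e:ucp}, then the profile is admissible.

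\textit{Proof}: Given in Appendix A.

\section{Mechanisms and Performance Requirements}

A mechanism selects $\y\in\Y$ and pays $t_i$ to user $i$, where a negative $t_i$ is a charge. The gains of user $i$ and of the center are
\[
u_i=t_i-\ell_i(y_i),\qquad \pi_c=\nu(\y)-\sum_it_i .
\]
The mechanism is \emph{dominant strategy incentive compatible} (DSIC) if truthful reporting maximizes $u_i$ whatever the others report. It is \emph{ex post incentive compatible} (EPIC) if this holds at every profile when the others are truthful. It is \emph{individually rational} if truthful users have $u_i\ge0$. For randomized mechanisms, these conditions and those below refer to expectations.

These properties are satisfied by a mechanism that never trades, so a measure of progress is needed. At subsidy rate $\alpha>0$, both SEM and ESEM judge a trade by whether it increases
\begin{equation}
F_\alpha(\y)=\alpha\nu(\y)-L(\y).
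\end{equation}
The natural target at this rate is therefore
\begin{equation}
\nu_\alpha=\min\{\nu(\z):\ \z\text{ maximizes }F_\alpha\text{ over }\Y\}.
\end{equation}
An outcome is \emph{$\alpha$-effective} if $\nu(\y)\ge\nu_\alpha$. It does not have to maximize $F_\alpha$. For $\beta\ge0$, an outcome is \emph{$\beta$-affordable} if $\sum_it_i\le\beta\nu(\y)$. Thus $1$-affordable means $\pi_c\ge0$.

For $\Y=\{\zero,\dd\}$, effectiveness says that $\x^\dagger$ is implemented whenever $\alpha\nu(\dd)>L(\dd)$. Up to ties, this is the guarantee proved for SEM in \cite[Lemma~5]{GZS}.

\section{Truthful Reporting under ESEM: A Counterexample}

We recall one iteration of ESEM \cite[Algorithm~2]{GZS}. Each user still above its target quotes its loss $\rho_i$ from giving up $\delta$. Each user still below its target quotes its gain $\varphi_j$ from receiving $\delta$. Let $\theta_{ij}$ be the center's benefit from that trade, and call the pair acceptable if $\alpha\theta_{ij}+\varphi_j-\rho_i>0$. The run ends if no pair is acceptable.

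Otherwise, the center draws uniformly a seller that has an acceptable partner, and draws uniformly one of all the remaining buyers. If the pair is acceptable, it trades: the seller receives $\varphi_j+\alpha\theta_{ij}$ and the buyer pays $\rho_i-\alpha\theta_{ij}$. If not, both are struck from the candidate lists of this iteration, and the run ends once a list is empty.

\medskip\noindent\textbf{Lemma 2}: There is an instance with three users and smooth, increasing, strictly concave valuations in which $\x^\star$ solves \eqref{e:ucp}, the subsidy $\alpha\theta_{ij}$ is the same in all iterations, and ESEM is not EPIC.

\textit{Proof}: Given in Appendix B.

\medskip
In the example, a seller understates its loss and accepts a bad trade in order to keep the run alive. Sub-case ii-3 of the proof in \cite{GZS} assumes that such a report has no effect on later iterations. The false quotes come from another valuation in the same class, so the center cannot detect them.

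\section{Truthful Reporting in the NCP: Exact Condition and Mechanisms}

\subsection{The Subsidy Index}

Write $\z\preceq\y$ if each $z_i$ lies between $0$ and $y_i$, and let $\Y(\y)=\{\z\in\Y:\z\preceq\y\}$. An exchange $\y\in\Y$ is \emph{undominated} if it maximizes $\nu$ over $\Y(\y)$. Define
\begin{equation}\label{e:Delta}
\Delta_i(\y)=\nu(\y)-\max\{\nu(\z):\z\in\Y(\y),\ z_i=0\}.
\end{equation}
This is what the center loses when user $i$ withdraws and nobody else trades more than before. For undominated $\y$ we have $0\le\Delta_i(\y)\le\nu(\y)$. The \emph{subsidy index} is
\begin{equation}\label{e:kappa}
\kappa=\kappa(\nu)=\sup\Big\{\frac{\sum_i\Delta_i(\y)}{\nu(\y)}:\ \y\text{ undominated},\ \nu(\y)>0\Big\}.
\end{equation}
It depends only on $\nu$ and $\Y$, and so involves no private information.

\medskip\noindent\textbf{Lemma 3}: $2\le\kappa\le N$. If $\Y=\{\zero,\dd\}$, then $\kappa$ is the number of nonzero coordinates of $\dd$.

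\textit{Proof}: Given in Appendix C.

\subsection{The Mechanism and Its Optimality}

Algorithm~\ref{a:psem} settles all trades at once. Underlined symbols denote reports, which are continuous and vanish at $0$.

\begin{algorithm}[ht]
\caption{Pivot Subsidized Exchange Mechanism (PSEM)}\label{a:psem}
\begin{algorithmic}[1]
\STATE The center announces $\Y$ and $\alpha$.
\STATE Each user $i$ reports a loss function $\underline{\ell}_i$.
\STATE The center selects a maximizer $\y$ of $\underline{F}(\z)=\alpha\nu(\z)-\sum_j\underline{\ell}_j(z_j)$ over $\Y$, and sets $W=\underline{F}(\y)$.
\STATE For each $i$, it computes $W_{-i}=\max\{\underline{F}(\z):\z\in\Y,\ z_i=0\}$.
\STATE It implements $\x^\star+\y$ and pays $t_i=\underline{\ell}_i(y_i)+W-W_{-i}$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theorem 1}: For every $\alpha>0$, PSEM is DSIC and individually rational, and its truthful outcome maximizes $F_\alpha$. Whenever the reported profile is admissible,
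\begin{equation}\label{e:budget}
\nu(\y)\ge0\qquad\text{and}\qquad\sum_it_i\le\alpha\kappa\,\nu(\y).
\end{equation}

\textit{Proof}: Given in Appendix D.

\medskip
The converse concerns a much larger class of mechanisms. A \emph{standard prior} draws the users' valuations independently from finite sets. Each valuation is twice continuously differentiable, strictly increasing, strictly concave, and zero at $0$, and $\x^\star$ solves \eqref{e:ucp} at every profile. A \emph{Bayesian mechanism} is any protocol, possibly randomized, multi-round, and tailored to the prior, together with a Bayes--Nash equilibrium in which every type has a finite nonnegative expected gain. An individually rational mechanism that is EPIC on admissible profiles is a Bayesian mechanism for every standard prior.

\medskip\noindent\textbf{Theorem 2}: Suppose that $\sum_ix_i^\star=X^{\max}$, and let $\alpha>0$ and $\beta\ge0$.
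\begin{itemize}
\item[(a)] If $\beta<\alpha\kappa$, there is a standard prior under which no Bayesian mechanism satisfies both
\begin{equation}\label{e:avg}
\E\,\nu(\y)\ge\E\,\nu_\alpha\qquad\text{and}\qquad \E\sum_it_i\le\beta\,\E\,\nu(\y).
\end{equation}
\item[(b)] If $\beta<\alpha\kappa/e$, the same is true with $\nu_\alpha$ lowered to $\max_{\z\in\Y}[\nu(\z)-L(\z)/\alpha]$.
\end{itemize}

\textit{Proof}: Given in Appendix E.

\medskip\noindent\textbf{Corollary 1}: Suppose that $\sum_ix_i^\star=X^{\max}$, and consider guarantees that hold at all admissible profiles.
\begin{itemize}
\item[(a)] An EPIC, individually rational, $\alpha$-effective and $\beta$-affordable mechanism exists if and only if $\alpha\kappa\le\beta$. When one exists, PSEM is one. In particular, the largest rate at which an effective mechanism can ensure $\pi_c\ge0$ is $1/\kappa$.
\item[(b)] At rate $1/\kappa$, the total surplus of PSEM satisfies
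\[
\pi_c+\sum_iu_i\ \ge\ \max_{\z\in\Y}\,[\nu(\z)-\kappa L(\z)].
\]
No EPIC and individually rational mechanism with $\pi_c\ge0$ has this guarantee with $\kappa$ replaced by some $\gamma\in(0,\kappa/e)$.
\end{itemize}

\textit{Proof}: Part (a) combines Theorems~1 and~2(a). For (b), the surplus is $\nu(\y)-L(\y)$, and $L\ge0$. Under PSEM it is thus at least $\nu(\y)-\kappa L(\y)=\kappa\max F_{1/\kappa}$. Under any mechanism it is at most $\nu(\y)$, so Theorem~2(b) applies with $\alpha=1/\gamma$ and $\beta=1$. \hfill$\blacksquare$

\medskip
\textit{Remark 1}: For $N=2$ and $\Y=\{\zero,\dd\}$, PSEM is SEM up to ties. Corollary~1 then shows that the limit $\alpha\le1/2$ and the center's share $1-2\alpha$ in \cite{GZS} are both optimal.

\textit{Remark 2}: On the grid between $\zero$ and $\dd$, user $i$ sends $|d_i|/\delta$ quotes. The total is no more than ESEM collects on a run that reaches $\x^\dagger$. The center does more work than in ESEM, since it solves $N+1$ optimization problems. These are convex when $\Y$ is convex and all valuations are concave, but they may be hard in general.

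\textit{Remark 3}: PSEM can also be run when $\Y$ contains moves with $\sum_iy_i<0$, and it stays DSIC and individually rational. If $\x^\star$ solves \eqref{e:ucp}, then $L\ge0$ and $u_i\le W$. Hence $\sum_it_i\le NW+L(\y)\le N\alpha\nu(\y)$, and the rate $1/N$ is affordable. With $\Y=\{\zero,\dd\}$, PSEM then implements $\x^\dagger$ whenever $NL(\dd)<\nu(\dd)$, even if every user gives up resource. The impossibility stated in \cite[Lemma~4]{GZS} therefore does not hold for general mechanisms.

\subsection{Rates That Do Not Depend on the Number of Users}

We say that $\nu$ has \emph{diminishing returns} if
\begin{equation}\label{e:dr}
\nu(\z'+\w)-\nu(\z')\le\nu(\z+\w)-\nu(\z)
\end{equation}
whenever $\z\preceq\z'\preceq\z'+\w$ and all four points lie in $\Y$. On the grid of ESEM, this says that no $\theta_{ij}$ increases as trades are made. Every sum $\sum_i\nu_i(y_i)$ of concave functions satisfies \eqref{e:dr}, coordinate by coordinate.

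\medskip\noindent\textbf{Theorem 3}:
\begin{itemize}
\item[(a)] If $\Y$ is a box or a grid and $\nu$ has diminishing returns, then $\kappa=2$.
\item[(b)] Let $\Y$ be a box, and let $\nu$ be twice continuously differentiable on $\mathbb{R}^N$ with all eigenvalues of $-\nabla^2\nu$ in $[\mu,M]$, where $\mu>0$. Then
\[
\kappa\le\max\{2,M/\mu\}.
\]
For all $0<\mu\le M$, this bound is the supremum of $\kappa$ over all such instances and all $N$.
\end{itemize}

\textit{Proof}: Given in Appendix F.

\subsection{Arbitrary Benchmarks}

In practice \eqref{e:ucp} is solved only approximately, and \cite[Remark~3]{GZS} allows any benchmark that the users accept. The center is then no longer protected. Its gain in SEM is $(1-2\alpha)\nu(\dd)+\rho-\varphi$, which is negative when the buyer's quote $\varphi$ is far above the seller's quote $\rho$.

For concave valuations, a reference price restores the protection. The center announces any price $\lambda$, and each user reports a concave valuation. The center forms the net cost \eqref{e:c} and replaces it by
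\begin{equation}\label{e:clip}
c_i^+(z)=c_i(z)-\min\{c_i(\zeta):\zeta\text{ between $0$ and }z\}.
\end{equation}
It then runs PSEM on the losses $c_i^+(z)-\lambda z$, selecting the maximizer of least Euclidean norm. We call this \emph{clipped PSEM}. Let
\begin{equation}
G(\lambda)=\sum_i\ \max_{0\le x\le x^{\max}}\big[v_i(x)-v_i(x_i^\star)-\lambda(x-x_i^\star)\big].
\end{equation}
When $\sum_ix_i^\star=X^{\max}$ and $\lambda\ge0$, this is the duality gap of $(\x^\star,\lambda)$ in \eqref{e:ucp}. It vanishes at an optimal primal--dual pair.

\medskip\noindent\textbf{Theorem 4}: Suppose that $\Y$ is convex and that $\nu$ and all $v_i$ are concave. For every $\x^\star$, $\lambda$, and $\alpha>0$, clipped PSEM is DSIC and individually rational, and it satisfies \eqref{e:budget} for \emph{all} reports. Its truthful outcome satisfies
\[
F_\alpha(\y)\ge\max_{\z\in\Y}F_\alpha(\z)-G(\lambda).
\]

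\textit{Proof}: Given in Appendix G.

\section{Application to Underlay D2D Communications}

In the device-to-device (D2D) scenario of \cite{GZS}, the users are links, $x_i$ is transmit power, and the center is a base station. We evaluate the index for an interference penalty and for the two valuations used in the simulations of \cite{GZS}. Here $\|\cdot\|$ is the Euclidean norm, and $a,\sigma>0$. In each case $\nu(\y)$ is the increase of the stated function from $\x^\star$ to $\x=\x^\star+\y$.

\medskip\noindent\textbf{Corollary 2}: Let $\Y$ be a box. In (b) and (c), assume that $\zero\ne\dd=\x^\dagger-\x^\star\in\Y$.
\begin{itemize}
\item[(a)] For $-\xi(\sum_ig_ix_i)$, with channel gains $g_i$ and a strictly increasing convex penalty $\xi$, we have $\kappa=2$.
\item[(b)] For $a\exp(-\|\x-\x^\dagger\|^2/\sigma)$, we have $\kappa\le2(1+\|\dd\|^2/\sigma)$.
\item[(c)] For $a\exp(-\|\x-\x^\dagger\|/\sigma)$, we have $\|\dd\|_1/\|\dd\|\le\kappa\le\sqrt{2N}\,(1+\|\dd\|/\sigma)$.
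\end{itemize}

\textit{Proof}: Given in Appendix H.

\medskip
The last two valuations look alike but lead to different subsidy rates. For fixed $\|\dd\|$ and $\sigma$, the valuation in (b) admits a rate independent of the number of links. In (c), the best rate is $\Theta(1/\sqrt N)$ when all links are asked to move by the same amount.

\section{Conclusion}

For an efficient benchmark that uses the whole resource, the cost of truthful subsidized exchange is determined by the index $\kappa(\nu)$. Rate $\alpha$ can be sustained with spending share $\beta$ exactly when $\alpha\kappa(\nu)\le\beta$, and neither interaction, randomization, nor knowledge of a prior improves this worst-case condition. The surplus guarantee of Corollary~1(b) is shown to be optimal only up to a factor $e$, and Theorem~4 is proved only for concave valuations. As in \cite{GZS}, the benchmark is taken as given. Manipulation of the process that produces it, and collusion among users, remain to be studied.

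\appendix

\subsection{Proof of Lemma 1}

Optimality gives $x_i^\star\le m_i$. The function $\tilde v_i(x)=v_i(\min\{x,m_i\})$ is concave. Since lowering a coordinate preserves feasibility, $\x^\star$ also solves \eqref{e:ucp} with $\tilde v_i$ in place of $v_i$. The resource constraint can be satisfied strictly, so there is a multiplier $\lambda\ge0$ for which each $x_i^\star$ maximizes $\tilde v_i(x)-\lambda x$ on $[0,x^{\max}]$. Thus $v_i(x)-\lambda x$ is concave on $[0,m_i]$ with a maximum at $x_i^\star$, and it is nonincreasing beyond $m_i$. This is the required monotonicity of $c_i$. \hfill$\blacksquare$

\subsection{Proof of Lemma 2}

Take $x^{\max}=3$, $X^{\max}=6$, $\x^\star=(2,2,2)$, $\x^\dagger=(0,3,3)$, and
\[
v_i(x)=100x-a_i(x-2)^2+4a_i,\qquad (a_1,a_2,a_3)=(5,1,36).
\]
These functions are strictly concave and increasing on $[0,3]$, and they vanish at $0$. Since $v_i'(2)=100$ for all $i$, the point $\x^\star$ solves \eqref{e:ucp}. Let $\nu(\y)=160-40\|\y-\dd\|_1$, $\delta=1$, and $\alpha=1/2$. Every trade has $\theta_{ij}=80$, so the subsidy is always $40$. The buyers quote $\varphi_2=99$ and $\varphi_3=64$. The seller's true losses are $105$ for its first unit and $115$ for its second.

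Suppose that the seller is truthful. Initially $(1,2)$ is acceptable, but $(1,3)$ is not, because $40+64<105$. With probability $1/2$ buyer~3 is drawn, the list of sellers becomes empty, and the run ends without trade. Otherwise the seller gains $99+40-105=34$, after which no pair is acceptable. Its expected gain is $17$.

Suppose instead that the seller quotes as if $a_1=1$, namely $101$ and then $103$. Both pairs are acceptable at both quotes, so both units are sold with certainty. The seller gains
\[
(99+40)+(64+40)-(105+115)=23>17. \tag*{$\blacksquare$}
\]

\subsection{Proof of Lemma 3}

The bound $\kappa\le N$ follows from $\Delta_i(\y)\le\nu(\y)$. Among the exchanges in $\Y$ with positive value, take one with the smallest number $k$ of nonzero coordinates. Its coordinates sum to zero, so $k\ge2$. Let $\y$ maximize $\nu$ among the members of $\Y$ below it in the order $\preceq$. Then $\y$ is undominated, has positive value, and has $k$ nonzero coordinates. By minimality of $k$, we have $\Delta_i(\y)=\nu(\y)$ whenever $y_i\neq0$. Hence $\kappa\ge k$. If $\Y=\{\zero,\dd\}$, then $\dd$ is the only point in \eqref{e:kappa}, and $\Delta_i(\dd)=0$ when $d_i=0$. So $\kappa=k$ in that case. \hfill$\blacksquare$

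\subsection{Proof of Theorem 1}

The gain of user $i$ is
\begin{equation}\label{e:gain}
u_i=\alpha\nu(\y)-\sum_{j\ne i}\underline{\ell}_j(y_j)-\ell_i(y_i)-W_{-i}.
\end{equation}
The term $W_{-i}$ does not depend on the report of user $i$, because $\underline{\ell}_i(0)=0$. A truthful report makes the center maximize the other terms over $\Y$, and it yields $u_i=W-W_{-i}\ge0$. This proves DSIC and individual rationality. With truthful reports, $\underline F=F_\alpha$.

Now let the reports be admissible, with net costs $c_j$, so that $\underline F(\z)=\alpha\nu(\z)-\sum_jc_j(z_j)$ on $\Y$. For $\z\in\Y(\y)$,
\begin{equation}\label{e:diff}
0\le\underline F(\y)-\underline F(\z)=\alpha[\nu(\y)-\nu(\z)]-\sum_j[c_j(y_j)-c_j(z_j)].
\end{equation}
Every term of the last sum is nonnegative by admissibility. Hence $\y$ is undominated, and in particular $\nu(\y)\ge0$.

Apply \eqref{e:diff} to a maximizer $\z$ in \eqref{e:Delta}. It is feasible in the definition of $W_{-i}$, and $c_i(z_i)=0$. Therefore
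\[
W-W_{-i}\le\alpha\Delta_i(\y)-c_i(y_i).
\]
Since $\sum_i\underline{\ell}_i(y_i)=\sum_ic_i(y_i)$, summing gives $\sum_it_i\le\alpha\sum_i\Delta_i(\y)\le\alpha\kappa\nu(\y)$. The last step also holds when $\nu(\y)=0$, since then every $\Delta_i(\y)$ is zero. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}

Assume that a Bayesian mechanism with the stated properties exists for every standard prior. Fix an undominated $\bar\y$ with $\nu(\bar\y)>0$. We show that $\beta\nu(\bar\y)$ is at least $\alpha\sum_i\Delta_i(\bar\y)$ in case (a), and at least $1/e$ times this amount in case (b). Taking the supremum over $\bar\y$ then proves the theorem.

\textit{Step 1: The priors.} Fix $r>1$, $s_1>0$, an integer $K\ge1$, and $\varepsilon\in(0,1/K)$. Put $s_0=0$ and $s_k=s_1r^{k-1}$ for $k\ge1$. Independently across users, let $\tau_i$ equal each of $s_1,\dots,s_K$ with probability $\varepsilon$, and let it equal $0$ otherwise. Let $I_i$ be the closed interval between $0$ and $\bar y_i$. For an integer $n\ge1$, define
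\[
a_n(z)=\sqrt{z^2+n^{-2}}-\frac1n,\qquad c_i(z)=\tau_ia_n(z)+\frac{z^2}{n}+n\operatorname{dist}(z,I_i)^3 .
\]
The function $c_i$ is twice continuously differentiable and strictly convex, with $c_i(0)=c_i'(0)=0$. Choose $\lambda_n$ larger than $|c_i'|$ on $[-x^{\max},x^{\max}]$ for all users and types, and set
\[
v_i(x)=\lambda_nx-c_i(x-x_i^\star)+c_i(-x_i^\star).
\]
Each $v_i(x)-\lambda_nx$ is maximized at $x_i^\star$, and $\sum_ix_i^\star=X^{\max}$. So $\x^\star$ solves \eqref{e:ucp}, and the prior is standard. Also $L(\y)=\sum_ic_i(y_i)$ on $\Y$.

\textit{Step 2: Information rents.} This step is the discrete form of the usual rent argument \cite{Myerson}. Let $U_{ik}$ and $A_{ik}$ be the expectations of $u_i$ and of $a_n(y_i)$ given $\tau_i=s_k$. Type $s_{k-1}$ can play the strategy of type $s_k$, so
\[
U_{i,k-1}\ge U_{ik}+(s_k-s_{k-1})A_{ik}\ge U_{ik}+(1-1/r)s_kA_{ik}.
\]
Summing over $k$ and using $U_{iK}\ge0$ gives $U_{i0}\ge(1-1/r)\,\E[\tau_ia_n(y_i)]/\varepsilon$. Moreover, $\E u_i\ge(1-K\varepsilon)U_{i0}$. Put $\Gamma=(1-K\varepsilon)(1-1/r)/\varepsilon$. Since $\sum_it_i=\sum_iu_i+L(\y)$, the budget condition in \eqref{e:avg} yields
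\begin{equation}\label{e:rent}
\beta\,\E\,\nu(\y)\ \ge\ \Gamma\,\E\sum_i\tau_ia_n(y_i)+n\,\E\sum_i\operatorname{dist}(y_i,I_i)^3 .
\end{equation}

\textit{Step 3: The limit $n\to\infty$.} For each $\bt=(\tau_1,\dots,\tau_N)$, let $\hat\y^n(\bt)$ be a maximizer of $F_\alpha$ at which $\nu$ equals $\nu_\alpha$. There are finitely many $\bt$, and $\Y$ is compact. Along a subsequence, therefore, each $\hat\y^n(\bt)$ converges to some $\hat\y(\bt)$, and each conditional law of the outcome converges weakly. From now on $\y$ has the limiting law.

Write $\bt\cdot|\z|=\sum_i\tau_i|z_i|$. The left side of \eqref{e:rent} is bounded in $n$, so $\y\in\Y(\bar\y)$ almost surely. Since $\bar\y$ is undominated, $\nu(\y)\le\nu(\bar\y)$. As $a_n(z)\to|z|$ uniformly, \eqref{e:rent} gives
\begin{equation}\label{e:limit}
\beta\nu(\bar\y)\ge\Gamma\,\E[\bt\cdot|\y|].
\end{equation}
For any nonnegative vector $\bt$, define
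\[
\Phi(\bt)=\max_{\z\in\Y(\bar\y)}\big[\alpha\nu(\z)-\bt\cdot|\z|\big].
\]
For fixed $\z\in\Y(\bar\y)$, the value $F_\alpha(\z)$ tends to $\alpha\nu(\z)-\bt\cdot|\z|$. Hence
\begin{equation}\label{e:liminf}
\alpha\nu(\hat\y)-\bt\cdot|\hat\y|\ \ge\ \liminf_nF_\alpha(\hat\y^n)\ \ge\ \Phi(\bt).
\end{equation}
Also, $F_\alpha(\hat\y^n)\ge0$ keeps $n\sum_i\operatorname{dist}(\hat y_i^n,I_i)^3$ bounded, so $\hat\y\in\Y(\bar\y)$. Thus $\hat\y$ attains $\Phi(\bt)$.

\textit{Step 4: Effectiveness forces costly trade.} In case (a), the limit of \eqref{e:avg} is $\E\,\nu(\y)\ge\E\,\nu(\hat\y)$. Since $\alpha\nu(\y)-\bt\cdot|\y|\le\alpha\nu(\hat\y)-\bt\cdot|\hat\y|$, it follows that $\E[\bt\cdot|\y|]\ge\E[\bt\cdot|\hat\y|]$. Evaluating at $\hat\y$ shows that $\Phi(r\bt)\ge\Phi(\bt)-(r-1)\,\bt\cdot|\hat\y|$. Therefore
\begin{equation}\label{e:casea}
\E[\bt\cdot|\y|]\ge\frac{\E[\Phi(\bt)-\Phi(r\bt)]}{r-1}.
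\end{equation}
In case (b), the hypothesis and \eqref{e:liminf} give $\alpha\E\,\nu(\y)\ge\E\,\Phi(\bt)$. Since $\alpha\nu(\y)-e\,\bt\cdot|\y|\le\Phi(e\bt)$,
\begin{equation}\label{e:caseb}
\E[\bt\cdot|\y|]\ge\frac{\E[\Phi(\bt)-\Phi(e\bt)]}{e}.
\end{equation}

\textit{Step 5: Telescoping.} Let $1\le m\le K$, and let $\ee_i$ be the $i$th unit vector. The function $\Phi$ is nonincreasing in each coordinate. Keeping only the profiles with exactly one nonzero $\tau_i$, we obtain
\begin{align}
\E[\Phi(\bt)-\Phi(r^m\bt)]
&\ge\varepsilon(1-K\varepsilon)^{N-1}\sum_i\sum_{k=1}^K\big[\Phi(s_k\ee_i)-\Phi(s_{k+m}\ee_i)\big]\nonumber\\
&\ge\varepsilon(1-K\varepsilon)^{N-1}\,m\sum_i\big[\Phi(s_m\ee_i)-\Phi(s_{K+1}\ee_i)\big].\label{e:tele}
\end{align}
As $s\to0$, we have $\Phi(s\ee_i)\to\alpha\nu(\bar\y)$. As $s\to\infty$, the $i$th coordinate of any maximizer tends to $0$. Compactness and continuity then give $\Phi(s\ee_i)\to\alpha[\nu(\bar\y)-\Delta_i(\bar\y)]$.

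In case (a), combine \eqref{e:limit}, \eqref{e:casea}, and \eqref{e:tele} with $m=1$. Letting $\varepsilon\to0$, then $K\to\infty$, and then $s_1\to0$ gives
\[
\beta\nu(\bar\y)\ge\frac{\alpha}{r}\sum_i\Delta_i(\bar\y).
\]
Now let $r\to1$. In case (b), take $r=e^{1/m}$ and use \eqref{e:caseb}. The same limits give
\[
\beta\nu(\bar\y)\ge m\big(1-e^{-1/m}\big)\,\frac{\alpha}{e}\sum_i\Delta_i(\bar\y).
\]
Letting $m\to\infty$ finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem 3}

Fix an undominated $\y$ with $\nu(\y)>0$. Let $\mathcal S_1$ and $\mathcal S_2$ be its sellers and buyers, and let $V=\sum_{j\in\mathcal S_2}y_j$. Write
\[
\y=\sum_{i\in\mathcal S_1}\sum_{j\in\mathcal S_2}f_{ij}(\ee_j-\ee_i),\qquad f_{ij}\ge0.
\]
For a box, take $f_{ij}=|y_i|y_j/V$. For a grid, pair the units sold with the units bought in any way, so that each $f_{ij}$ is a multiple of $\delta$. Let $\w^k$ be the sum of the terms that involve user $k$. Then $\y-\w^k$ lies in $\Y(\y)$ and has $k$th coordinate $0$. Consequently
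\begin{equation}\label{e:split}
\Delta_k(\y)\le\nu(\y)-\nu(\y-\w^k),\qquad\sum_{i\in\mathcal S_1}\w^i=\sum_{j\in\mathcal S_2}\w^j=\y.
\end{equation}
Users who do not trade have $\Delta_k(\y)=0$.

\textit{Part (a).} Order the sellers, and let $\z^i$ be the sum of the $\w^k$ over the sellers before $i$. Then $\z^i\preceq\y-\w^i\preceq\y$, so \eqref{e:dr} gives
\[
\nu(\y)-\nu(\y-\w^i)\le\nu(\z^i+\w^i)-\nu(\z^i).
\]
The right sides sum to $\nu(\y)$. The same holds for the buyers, so $\kappa\le2$. Lemma~3 gives equality.

\textit{Part (b), upper bound.} By enlarging $M$ we may assume that $M\ge2\mu$. Put $\Lambda=M-\mu>0$ and
\[
\phi(\w)=\nu(\y)-\nu(\y-\w),\qquad H(\w)=\phi(\w)-\frac\mu2\|\w\|^2.
\]
Then $H(\zero)=0$, and $H$ is convex on $\mathbb R^N$ with a $\Lambda$-Lipschitz gradient. Every such function satisfies \cite[Theorem~2.1.5]{Nesterov}
\begin{equation}\label{e:nest}
H(\w)\le H(\z)+\langle\nabla H(\w),\w-\z\rangle-\frac{\|\nabla H(\w)-\nabla H(\z)\|^2}{2\Lambda}\qquad\text{for all }\w,\z.
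\end{equation}
For a seller $i$, let $p_i=|y_i|/V$. With sums running over the sellers, define
\[
\mathbf p=\sum_ip_i\ee_i,\qquad P=\sum_ip_i^2,\qquad s=\sum_ip_i(p_i-P)^2=\sum_ip_i^3-P^2,\qquad \rr^i=\w^i-p_i\y=Vp_i(\mathbf p-\ee_i).
\]
We claim that
\begin{equation}\label{e:r}
\sum_i\rr^i=\zero,\qquad\sum_i\|\rr^i\|^2=V^2(P-P^2-2s),\qquad\Big\|\sum_ip_i\rr^i\Big\|^2\le V^2(1-P)s.
\end{equation}
The two equalities follow by expansion. For the inequality, the $i$th coordinate of $\sum_kp_k\rr^k$ is
\[
Vp_i(P-p_i)=V\sum_kp_k\big(\mathbf 1\{k=i\}-p_i\big)(P-p_k).
\]
By the Cauchy--Schwarz inequality with weights $p_k$, its square is at most $V^2p_i(1-p_i)s$. Summing over $i$ proves the claim.

Let $\g^i=\nabla H(\w^i)$, $\mathbf b=\nabla H(\y)-\nabla H(\zero)$, and $\bar\g^i=\nabla H(\zero)+p_i\mathbf b$. Apply \eqref{e:nest} at $\w=\w^i$ with $\z=\y$ and with $\z=\zero$, and average with weights $p_i$ and $1-p_i$. This gives
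\begin{align*}
H(\w^i)&\le p_iH(\y)+\langle\g^i,\rr^i\rangle-\frac{\|\g^i-\bar\g^i\|^2+p_i(1-p_i)\|\mathbf b\|^2}{2\Lambda}\\
&\le p_iH(\y)+\langle\bar\g^i,\rr^i\rangle+\frac\Lambda2\|\rr^i\|^2-\frac{p_i(1-p_i)\|\mathbf b\|^2}{2\Lambda}.
\end{align*}
By \eqref{e:r},
\[
\sum_i\langle\bar\g^i,\rr^i\rangle=\Big\langle\mathbf b,\sum_ip_i\rr^i\Big\rangle\le\|\mathbf b\|\,V\sqrt{(1-P)s}\le\frac{(1-P)\|\mathbf b\|^2}{2\Lambda}+\frac\Lambda2V^2s.
\]
When we sum over the sellers, the terms in $\|\mathbf b\|^2$ cancel. Since $s\ge0$,
\[
\sum_{i\in\mathcal S_1}H(\w^i)\le H(\y)+\frac\Lambda2V^2(P-P^2).
\]
The same bound holds for the buyers, with $Q=\sum_{j\in\mathcal S_2}(y_j/V)^2$ in place of $P$.

Put $B=V^2(P+Q-2PQ)$, and note that $B\le V^2(P+Q)=\|\y\|^2$. Using $P^2+Q^2\ge2PQ$, and summing now over all users who trade, we get
\[
\sum_kH(\w^k)\le2H(\y)+\frac\Lambda2B,\qquad\sum_k\|\w^k\|^2=V^2(P+Q+2PQ)=2\|\y\|^2-B.
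\]
Together with \eqref{e:split} and $\phi(\y)=\nu(\y)$, this yields
\[
\sum_k\Delta_k(\y)\le\sum_k\phi(\w^k)\le2\nu(\y)+\frac{M-2\mu}{2}B\le2\nu(\y)+\frac{M-2\mu}{2}\|\y\|^2.
\]
Because $\y$ is undominated, $\phi(t\y)\ge0$ for $t\in[0,1]$, so $\langle\nabla\phi(\zero),\y\rangle\ge0$. Strong convexity then gives $\nu(\y)=\phi(\y)\ge\mu\|\y\|^2/2$. Hence $\sum_k\Delta_k(\y)\le(M/\mu)\nu(\y)$.

\textit{Part (b), sharpness.} By Lemma~3 it suffices to approach $M/\mu$. Let $N$ be even, and let $\Y$ be a box containing an exchange $\dd\in\{-1,1\}^N$. Put
\[
A=MI-\frac{M-\mu}{N}\dd\dd^{\mathsf T},\qquad\nu(\y)=\frac{\mu N}{2}-\frac12(\dd-\y)^{\mathsf T}A(\dd-\y).
\]
The eigenvalues of $A$ are $\mu$ and $M$, we have $\nu(\zero)=0$, and $\dd$ is undominated. If $z_i=0$, the Cauchy--Schwarz inequality gives
\[
1=(d_i-z_i)^2\le(A^{-1})_{ii}\,(\dd-\z)^{\mathsf T}A(\dd-\z),\qquad (A^{-1})_{ii}=\frac{1-1/N}{M}+\frac1{N\mu}.
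\]
So $\Delta_i(\dd)\ge1/(2(A^{-1})_{ii})$, and $\kappa\ge[(1-1/N)\mu/M+1/N]^{-1}$. This tends to $M/\mu$ as $N\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Theorem 4}

Each $c_i$ is convex with $c_i(0)=0$. Suppose that it has a minimizer $z_0\ge0$; the other case is symmetric. Then $c_i^+$ equals $c_i$ for $z\le0$, vanishes on $[0,z_0]$, and equals $c_i-c_i(z_0)$ for $z\ge z_0$. Thus $c_i^+$ is continuous, convex, and minimized at $0$, and
\begin{equation}\label{e:sandwich}
c_i\le c_i^+\le c_i-\min c_i,\qquad-\sum_i\min c_i=G(\lambda).
\end{equation}
Every clipped profile is therefore admissible, and Theorem~1 gives \eqref{e:budget} for all reports. A truthful user gains $W-W_{-i}+c_i^+(y_i)-c_i(y_i)\ge0$. When all users are truthful, \eqref{e:sandwich} gives, for every $\z\in\Y$,
\[
F_\alpha(\y)\ge\alpha\nu(\y)-\sum_ic_i^+(y_i)\ge\alpha\nu(\z)-\sum_ic_i^+(z_i)\ge F_\alpha(\z)-G(\lambda).
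\]

It remains to prove DSIC. Assume first that $\nu$ is strictly concave. Fix the reports of the other users, and define
\[
R(z)=\max\Big\{\alpha\nu(\y)-\sum_{j\ne i}\underline c_j^+(y_j):\ \y\in\Y,\ y_i=z\Big\}
\]
on the projection of $\Y$ to coordinate $i$. This function is strictly concave and attains its maximum at a point $\bar z$. By symmetry, assume that $\bar z\ge0$.

For any report of user $i$, its quantity $y_i$ maximizes $R-\underline c_i^+$. By \eqref{e:gain}, its gain is $R(y_i)-c_i(y_i)-R(0)$. In the maximization, $0$ is strictly better than any negative quantity, and $\bar z$ is strictly better than any larger quantity. So every report leads to $y_i\in[0,\bar z]$.

Let $\zeta$ minimize $c_i$ on $[0,\bar z]$. On $[0,\zeta]$, both $R-c_i$ and $R-c_i^+$ are strictly increasing. On $[\zeta,\bar z]$, they differ by a constant. They therefore have the same maximizer on $[0,\bar z]$, and the truthful report obtains it.

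For concave $\nu$, apply this argument to $\nu-\eta\|\cdot\|^2$ with $\eta>0$. Fix any reports. Let $\y^\eta$ be the resulting outcome, and let $\y^0$ be the unique least-norm maximizer for $\eta=0$. Comparing the two objectives gives $\|\y^\eta\|\le\|\y^0\|$. Every limit point of $\y^\eta$ as $\eta\to0$ is a maximizer for $\eta=0$, so $\y^\eta\to\y^0$. The values $W$ and $W_{-i}$ converge too, and hence so do the transfers. The incentive inequalities pass to the limit. \hfill$\blacksquare$

\subsection{Proof of Corollary 2}

Suppose that $\nu=h\circ f$, where $f(\zero)=0$ and $h$ is strictly increasing with $h(0)=0$. Then $\nu$ and $f$ have the same undominated exchanges. Take one with $q=f(\y)>0$, and let $\delta_i\in[0,q]$ be the quantities \eqref{e:Delta} for $f$. The corresponding quantities for $\nu$ are $h(q)-h(q-\delta_i)$. If $h$ is concave, they are at most $\delta_ih(q)/q$, so $\kappa(\nu)\le\kappa(f)$. If $h(q)$ is a positive multiple of $e^{q/\sigma}-1$, convexity places them between $\delta_ih(q)/q$ and $\delta_ih'(q)$. In that case $qh'(q)/h(q)\le1+q/\sigma$, so
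\begin{equation}\label{e:transform}
\kappa(f)\le\kappa(\nu)\le\kappa(f)\Big(1+\frac{\max f}{\sigma}\Big).
\end{equation}

For (a), take the linear function $f(\y)=-\sum_ig_iy_i$. Then $h$ is concave, and the claim follows from Theorem~3(a) and Lemma~3.

For (b), put $D=\|\dd\|$ and $f_2(\y)=D^2-\|\dd-\y\|^2$. This function is separable and concave, so $\kappa(f_2)=2$. Now apply \eqref{e:transform}.

For (c), put $f_1(\y)=D-\|\dd-\y\|$. At $\y=\dd$, the withdrawal of user $i$ lowers $f_1$ by at least $|d_i|$, so $\kappa(f_1)\ge\|\dd\|_1/D$. For the upper bound, let $\y$ be undominated with $\rho=\|\dd-\y\|<D$, and let $\delta_i$ be the quantities \eqref{e:Delta} for $f_2$. Their mean is at most $\bar\delta=2(D^2-\rho^2)/N$. By Jensen's inequality, the corresponding quantities for $f_1$ satisfy
\[
\sum_i\Big(\sqrt{\rho^2+\delta_i}-\rho\Big)\le N\Big(\sqrt{\rho^2+\bar\delta}-\rho\Big)=\frac{2(D-\rho)(D+\rho)}{\sqrt{\rho^2+\bar\delta}+\rho}\le\sqrt{2N}\,(D-\rho).
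\]
The last step uses $\rho^2+\bar\delta\ge2D^2/N$ and $N\ge2$. Hence $\kappa(f_1)\le\sqrt{2N}$, and \eqref{e:transform} gives both bounds. \hfill$\blacksquare$

\end{document}
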